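# A critical exponent for the learnability of a PDE-based neural network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which $L_q$ bounds on the hidden weights make Honda's diffusion-based neural network learnable. Uniform convergence holds if and only if $q\ge4/3$, whereas $q\ge2$ is needed without diffusion. For $4/3\le q\le2$, the sample complexity is exponential in a power of the weight bound. We identify the exact rate for large input dimension, which involves a sharp Sobolev constant. For $q<4/3$, every ball of weights shatters arbitrarily large sets with a fixed margin, and we find the exact order of the worst-case generalization gap that no amount of data removes. For nodes in an $N$-dimensional domain, the threshold is $(2N+2)/(N+2)$.**

***Index Terms*—partial differential equation, neural network, sample complexity, critical exponent.**

## I. Introduction

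Neural ODEs [1] replace the layers of a network by a continuum. The PDE-based neural network of Honda [2] also replaces the nodes by a continuum, and couples neighboring nodes by diffusion. Its hidden weights form an integral kernel $w_1(t,x,y)$. The network is a universal approximator [3], so the kernel has to be restricted in learning. In [4], Honda applies structural risk minimization to the balls $\|w_1\|_{L_2}\le n$, and leaves the sample complexity and multidimensional domains for future work.

In this paper, we ask what the diffusion contributes to this scheme. Does it allow a weaker norm than $L_2$, such as the $L_1$ norm of sparse regression? We show that it lowers the admissible exponent from $2$ to exactly $4/3$. Below $4/3$, a kernel of arbitrarily small norm can store any labeling in a tiny group of nodes, amplify it there, and spread it until the output layer can read it. We give matching upper and lower estimates on both sides of the threshold. In particular, for large input dimension, the logarithm of the sample complexity behaves like $n\sqrt T/2$ for $L_2$ balls and like $\frac38(48\nu)^{-1/3}n^{4/3}$ for $L_{4/3}$ balls. Here $T$ is the depth and $\nu$ is the diffusion coefficient.

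## II. Terms and notations

### A. General notations

Fix $T,\nu>0$ and $N\in\mathbb N$. Let $I=(0,1)^N$, $I_T=(0,T)\times I$, and $\mathcal H_T=(0,T)\times I\times I$. The setting of [4] is $N=1$. We write $\|\cdot\|_r$ for the $L_r$ norm in the spatial variables and $\langle f,g\rangle=\int fg$.

Let $P_t$ be the semigroup generated by $\nu\Delta$ on $I$ with the Dirichlet condition, and put
$$Gf(t)=\int_0^tP_{t-t'}f(t')\,\mathrm dt'.$$
We use the following standard facts. The operator $P_t$ is self-adjoint, injective, positivity preserving, and contractive on each $L_r(I)$. For $t>0$, the function $P_tf$ is real analytic in $I$ and tends to zero at $\partial I$, and
$$\|P_tf\|_{r'}\le(4\pi\nu t)^{-\frac N2(\frac1r-\frac1{r'})}\|f\|_r\qquad(r\le r').\tag{II.1}$$
The operator $G:L_2(I_T)\to C([0,T];L_2(I))$ is compact.

### B. Learnability

Let $\mathcal X=[-1,1]^d$ and $\mathcal Y=[-Y,Y]$ with $Y=2+T$. Let $\mathscr F$ be a set of continuous functions $\mathcal X\to\mathcal Y$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and a sample $S$, we denote the true and empirical mean squared errors by $L_{\mathcal D}(f)$ and $L_S(f)$.

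**Definition II.1** ([5]). *A sample $S$ is $\varepsilon$-representative if $|L_S(f)-L_{\mathcal D}(f)|\le\varepsilon$ for all $f\in\mathscr F$. The sample complexity $m^{UC}_{\mathscr F}(\varepsilon,\delta)$ is the least $m_0$ such that, for all $\mathcal D$ and $m\ge m_0$, a sample $S\sim\mathcal D^m$ is $\varepsilon$-representative with probability at least $1-\delta$. If it is finite for all $\varepsilon,\delta>0$, then $\mathscr F$ has the uniform convergence property.*

**Definition II.2.** *The set $\mathscr F$ shatters a finite set $\Xi\subset\mathcal X$ with margin $\gamma$ if there is $f_0\in\mathbb R^\Xi$ such that $f_0+\gamma\sigma$ lies in the closure of $\mathscr F|_\Xi$ for every $\sigma\in\{\pm1\}^\Xi$.*

With independent uniform signs $\sigma_i$, the Rademacher complexity is
$$\mathfrak R_m(\mathscr F)=\sup_{\xi^1,\dots,\xi^m\in\mathcal X}\mathbb E\sup_{f\in\mathscr F}\frac1m\sum_{i=1}^m\sigma_if(\xi^i).$$
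The squared loss is $4Y$-Lipschitz and takes values in $[0,4Y^2]$. Thus symmetrization, contraction, and McDiarmid's inequality [5, Ch. 26] give, with probability at least $1-\delta$,
$$\sup_{f\in\mathscr F}|L_S(f)-L_{\mathcal D}(f)|\le8Y\,\mathfrak R_m(\mathscr F)+4Y^2\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{II.2}$$

## III. Related works

The learnability statements for the PDE-based network in [3], [4] are qualitative. Generalization bounds for neural ODEs were obtained by Marion [6], Hanson and Raginsky [7], and Huang, Sun, and Wu [8]. These are upper bounds for finitely many nodes and bounded weights, so the concentration studied here does not arise.

The closest earlier question is that of Neyshabur, Tomioka, and Srebro [9], who studied which group norms control layered ReLU networks independently of the width. Their networks have no diffusion. The threshold and the rates below come from the competition between diffusion and concentration of the kernel.

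Our proofs borrow several ideas.

(i) The upper bound uses a path norm, as in [9] and, for residual networks, [10]. Lemma V.2 is a version of the complexity bounds for the deep variation spaces of Nakhleh and Nowak [11], whose normalized activations we use. We prove it by the exponential moment method of Golowich, Rakhlin, and Shamir [12].

(ii) The lower bounds use Barron's passage from Fourier sums to sigmoids [13] and Young's rapidly switching controls [14].

(iii) A Sobolev constant enters as it does in Keller's extremal eigenvalue problem [15]. The transfer of a signal from arbitrarily small scales in finite time resembles Lorenz's mechanism for the loss of predictability in fluids [16].

## IV. Formulation

### A. Overview

Let $I_j=\{x\in I:(j-1)/d<x_1\le j/d\}$, and encode $\xi\in\mathcal X$ by $u_0^\xi=\sum_{j=1}^d\xi_j\chi_{I_j}$. With the sigmoid $\phi(z)=1/(1+e^{-z})$, the network of [4] is
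$$\begin{cases}u_t-\nu\Delta u=\phi\Big(\displaystyle\int_Iw_1(t,x,y)\big(u(t,y)+1\big)\,\mathrm dy\Big)&\text{in }I_T,\\ u(0)=u_0^\xi-1&\text{on }I,\\ u=0&\text{on }\partial I.\end{cases}\tag{IV.1}$$

Let $W(t)$ be the integral operator with kernel $w_1(t,\cdot,\cdot)$, and let $\psi=\phi-\frac12$. The function $\psi$ is odd, with $|\psi|<\frac12$ and $0<\psi'\le\psi'(0)=\frac14$. Put
$$b_0=1-P_t1+\tfrac12G1,\qquad b_j=P_t\chi_{I_j},\qquad b^\xi=b_0+\sum_{j=1}^d\xi_jb_j.$$
Then the integral form of (IV.1) is
$$u+1=b^\xi+s,\qquad s=G\,\psi\big(W(b^\xi+s)\big).\tag{IV.2}$$
If $w_1\in L_2(\mathcal H_T)$, the operator norm of $W(t)$ on $L_2(I)$ is integrable in $t$. Hence the Picard iteration converges in $C([0,T];L_2(I))$ to the unique solution. This solution depends continuously on $\xi$ and satisfies $|u|\le Y$.

For $q\ge1$ and $n>0$, we consider the hypothesis set
$$\mathscr F_q(n)=\Big\{\xi\mapsto\langle w_0,u(T)\rangle\ \Big|\ \|w_0\|_2\le1,\ w_1\in L_2(\mathcal H_T),\ \|w_1\|_{L_q(\mathcal H_T)}\le n\Big\}.$$
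Every kernel is square integrable, so the equation is always well posed. For $q>2$, Hölder's inequality gives $\mathscr F_q(n)\subset\mathscr F_2(T^{1/2-1/q}n)$. We therefore assume $1\le q\le2$.

### B. Exponents

Let $p$ be the conjugate exponent of $q$, and define
$$q_*=\frac{2N+2}{N+2},\qquad\theta=N\Big(\frac1q-\frac12\Big),\qquad\omega=(N+2)(q_*-q).$$
We have $2\theta=N/q-N/p$ and $\omega=2-2q(1-\theta)$. The conditions $q\ge q_*$, $\omega\le0$, and $\theta\le1/p$ are equivalent.

For $q\ge q_*$, put $a=1/(1-\theta)\in[1,q]$ and
$$\mu=\inf_{0\ne g\in H^1(\mathbb R^N)}\frac{\|g\|_2^2+\|\nabla g\|_2^2}{\|g\|_p^2},\qquad\Lambda_q(n)=T\left(\frac{n}{4\mu\,\nu^\theta\,T^{1/q}}\right)^{a}.$$
The Sobolev embedding gives $\mu>0$, since $2\le p\le2+2/N$. Rescaling the definition of $\mu$ by the length $\sqrt{\nu/\lambda}$ gives $\mu\nu^\theta\lambda^{1-\theta}\|g\|_p^2\le\lambda\|g\|_2^2+\nu\|\nabla g\|_2^2$ for all $\lambda>0$. Therefore, for $\beta\ge0$ and $g\in H_0^1(I)$,
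$$\beta\|g\|_p^2-\nu\|\nabla g\|_2^2\le\lambda(\beta)\|g\|_2^2,\qquad\lambda(\beta)=\Big(\frac{\beta}{\mu\nu^\theta}\Big)^a.\tag{IV.3}$$

### C. Our approach

The exponent $\omega$ has a simple meaning. A signal carried by a region of diameter $r$ diffuses in a time of order $r^2$. Doubling it within that time takes a kernel of size $r^{-N-2}$ on a set of measure $r^{2N+2}$, which adds about $r^\omega$ to $\|w_1\|_{L_q}^q$. If $\omega>0$, amplification at small scales is almost free, and the costs over all dyadic scales are summable. We turn this observation into a construction. If $\omega\le0$, we use (IV.3) to bound the total weight of all paths through the network.

## V. Learnability and the critical exponent

### A. Main theorems

We first record the standard consequences of shattering.

**Lemma V.1.** *Suppose that $\mathscr F=-\mathscr F$ shatters $M$ points with margin $\gamma$, and let $m\le M/2$.*

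*(a) There is a distribution for which no sample of size $m$ drawn from it is $\varepsilon$-representative with $\varepsilon<2\gamma$.*

*(b) For every learning algorithm $A$, there is a distribution with $\mathbb E L_{\mathcal D}(A(S))-\inf_{\mathscr F}L_{\mathcal D}\ge\gamma^2/2$.*

*Proof.* Let $\xi$ be uniform on the shattered set. For (a), take $y=1$, and let $\pi$ be the empirical law of $\xi$ minus its true law. At least half of the points are unobserved, so $\sum_\xi|\pi(\xi)|\ge1$. Testing $\pi$ against $f_0\pm\gamma\sigma$, with $\sigma$ the sign of $\pi$, gives $\sup_f|\pi f|\ge\gamma$. The losses of $f$ and $-f$ differ by $4f$, which proves (a).

For (b), take $y=f_0(\xi)+\gamma\sigma(\xi)$ with uniformly random $\sigma$. The infimum of the risk is zero, while the expected loss at each unobserved point is at least $\gamma^2$. $\square$

Our main results are as follows. Together they show that $\mathscr F_q(n)$ has the uniform convergence property if and only if $q\ge q_*$.

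**Theorem V.1.** *Let $q_*\le q\le2$.*

*(i) There is $C=C(N,q,\nu,T)$ such that, for all $d,m\ge1$ and $n>0$,*
$$\mathfrak R_m(\mathscr F_q(n))\le C(1+n)^4\,e^{\Lambda_q(n)}\,\frac{\log^2(2m)}{\sqrt m}.$$

*(ii) For each $d\ge1$ and $\alpha\in(0,1)$, there are $\gamma,n_0>0$ such that, for all $n\ge n_0$, the set $\mathscr F_q(n)$ shatters at least*
$$2\exp\Big((1-\alpha)\frac{2d}{d+6}\Lambda_q(n)\Big)$$
*points with margin $\gamma$.*

*Consequently, by (II.2) and Lemma V.1, for each $\delta\in(0,1)$,*
$$\frac{2d}{d+6}\le\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac{\log m^{UC}_{\mathscr F_q(n)}(\varepsilon,\delta)}{\Lambda_q(n)}\le\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{\log m^{UC}_{\mathscr F_q(n)}(\varepsilon,\delta)}{\Lambda_q(n)}\le2.\tag{V.1}$$

**Theorem V.2.** *Let $1\le q<q_*$ and $d\ge1$, and put*
$$\gamma_q(n)=\min\{1,n\}^{(N+4)q/(2\omega)}.$$
*There are $c,C>0$, depending only on $N,d,q,\nu,T$, such that the following hold for all $n>0$ and $\delta\in(0,1)$.*

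*(i) The set $\mathscr F_q(n)$ shatters arbitrarily large sets with margin $c\gamma_q(n)$. Hence no algorithm learns it uniformly over distributions, and $m^{UC}_{\mathscr F_q(n)}(\varepsilon,\delta)=\infty$ for $\varepsilon\le c\gamma_q(n)$.*

*(ii) We have $m^{UC}_{\mathscr F_q(n)}(\varepsilon,\delta)<\infty$ for $\varepsilon\ge C\gamma_q(n)$.*

The next statement shows that the range $q_*\le q<2$ is due to the diffusion.

**Theorem V.3.** *Take $\nu=0$ in (IV.1), drop the boundary condition, and let $d\ge2$. For every $n>0$, the set $\mathscr F_q(n)$ has the uniform convergence property if and only if $q\ge2$.*

### B. Iterated convex hulls

Fix inputs $\xi^1,\dots,\xi^m$. We identify a function of $\xi$ with the vector of its values at these inputs. Put $\psi_r(z)=4\psi(rz)/r$ for $r>0$, and $\psi_0(z)=z$. These functions are odd and 1-Lipschitz, and they act on vectors coordinatewise. Define
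$$\mathcal B_0=\big\{c+\langle g,u_0^\xi\rangle:\ |c|+\|g\|_{4/3}\le1\big\},\qquad\mathcal B_{k+1}=\overline{\mathrm{conv}}\,\{\psi_r(v):v\in\mathcal B_k,\ r\ge0\}.$$
These are increasing, compact, convex, symmetric subsets of $[-1,1]^m$.

Let $\|\cdot\|_{(k)}\in[0,\infty]$ be the gauge of $\mathcal B_k$. It is a supremum of linear functionals, so it obeys the triangle inequality for integrals. The identity $\psi(v)=\frac r4\psi_r(v/r)$ gives
$$\|\psi(v)\|_{(k+1)}\le\tfrac14\|v\|_{(k)}.\tag{V.2}$$

**Lemma V.2.** *Let $X_k=m^{-1/2}\sup_{v\in\mathcal B_k}\sum_i\sigma_iv_i$. Then $\mathbb EX_k\le3+k\log(5em^2)$.*

*Proof.* The second and fourth moments of a Rademacher sum give
$$\sqrt m\,\mathbb EX_0\le\mathbb E\Big|\sum_i\sigma_i\Big|+\mathbb E\Big\|\sum_i\sigma_iu_0^{\xi^i}\Big\|_4\le(1+3^{1/4})\sqrt m.$$
Changing one sign changes $X_0$ by at most $2/\sqrt m$. By the bounded differences inequality, $\mathbb Ee^{X_0}\le e^{\mathbb EX_0+1/2}\le e^3$.

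On $[-1,1]$ we have $|\partial_r\psi_r|\le1$ and $|\psi_r|\le2/r$. Thus each $\psi_r$ is within $1/m$ of one of the at most $5m^2$ functions $\psi_{j/m}$, $0\le j\le4m^2$. It follows that
$$e^{X_{k+1}}\le e\sum_j\exp\Big(m^{-1/2}\sup_{v\in\mathcal B_k}\sum_i\sigma_i\psi_{j/m}(v_i)\Big).$$
The contraction inequality [17, (4.20)] states that
$$\mathbb E\,\Phi\Big(\sup_{v\in\mathcal B}\sum_i\sigma_i\varphi(v_i)\Big)\le\mathbb E\,\Phi\Big(\sup_{v\in\mathcal B}\sum_i\sigma_iv_i\Big)$$
for bounded $\mathcal B$, convex increasing $\Phi$, and 1-Lipschitz $\varphi$ with $\varphi(0)=0$. Hence $\mathbb Ee^{X_{k+1}}\le5em^2\,\mathbb Ee^{X_k}$. Jensen's inequality completes the proof. $\square$

### C. Proof of Theorem V.1 (i)

Write $\Lambda=\Lambda_q(n)$, and note that $\Lambda\le C(1+n)^2$. Let $\bar w(t,x)=\|w_1(t,x,\cdot)\|_q$, and let $|W|$ be the operator with kernel $|w_1|$. Define the nonnegative functions
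$$Z_1=\tfrac Y4G\bar w,\qquad Z_{j+1}=\tfrac14G|W|Z_j,\qquad Z=\sum_{j\ge1}Z_j.$$
Since $w_1\in L_2(\mathcal H_T)$, this Volterra series converges in $C([0,T];L_2(I))$. Its sum is the weak solution of
$$Z_t-\nu\Delta Z=\tfrac14\big(|W|Z+Y\bar w\big)\in L_2(I_T)$$
with zero initial and boundary values.

We first estimate $Z$. Put $\beta(t)=\frac14\|w_1(t)\|_q$ and $\iota=1/(1+\Lambda)$. The energy identity and Hölder's inequality give
$$\frac12\frac{\mathrm d}{\mathrm dt}\|Z\|_2^2+\nu\|\nabla Z\|_2^2\le\beta\|Z\|_p^2+Y\beta\|Z\|_p\le(1+\iota)\beta\|Z\|_p^2+\frac{Y^2\beta}{4\iota}.$$
By (IV.3) and $(1+\iota)^a\le1+3\iota$,
$$\frac{\mathrm d}{\mathrm dt}\|Z\|_2^2\le2(1+3\iota)\lambda(\beta)\|Z\|_2^2+\frac{Y^2\beta}{2\iota}.$$
Since $a\le q$, Hölder's inequality gives $\int_0^T\lambda(\beta)\,\mathrm dt\le\Lambda$. This is where the threshold $q_*$ enters. We also have $\int_0^T\beta\,\mathrm dt\le Cn$, so Gronwall's inequality yields
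$$\|Z(T)\|_2\le\Pi(n):=C(1+n)^2e^{\Lambda_q(n)},$$
where we take $C\ge1$. Replacing $w_1$ by $2w_1$ replaces $Z_j$ by $2^jZ_j$. Therefore
$$\Big\|\sum_{j>k}Z_j(T)\Big\|_2\le2^{-k}\Pi(2n).\tag{V.3}$$

Next, consider the Picard iterates $s^{(0)}=0$ and $s^{(k+1)}=G\psi(W(b^\xi+s^{(k)}))$. We have
$$(Wb^\xi)(t,x)=\langle w_1(t,x,\cdot),b_0(t)\rangle+\langle P_tw_1(t,x,\cdot),u_0^\xi\rangle.$$
Since $q\ge q_*\ge4/3$ and $|b_0|\le1+T/2$, this gives $\|(Wb^\xi)(t,x)\|_{(0)}\le Y\bar w(t,x)$. By induction, using (V.2), $|\psi'|\le\frac14$, and the positivity of the heat kernel,
$$\|s^{(k)}(t,x)\|_{(k)}\le\sum_{j\le k}Z_j(t,x),\qquad|s^{(k)}-s^{(k-1)}|\le Z_k.$$

Let $f^{(k)}(\xi)=\langle w_0,b^\xi(T)-1+s^{(k)}(T)\rangle$. The first estimate gives $\|f^{(k)}\|_{(k)}\le Y+\Pi(n)$. The second, with (V.3), shows that $f^{(k)}$ differs from the output of the network by at most $2^{-k}\Pi(2n)$. Choose
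$$k=\big\lceil\log_2\big(\sqrt m\,\Pi(2n)\big)\big\rceil\le C(1+n)^2\log(2m).$$
Lemma V.2 now gives
$$\sqrt m\,\mathfrak R_m(\mathscr F_q(n))\le1+\big(Y+\Pi(n)\big)\big(3+k\log(5em^2)\big),$$
which proves (i). $\square$

### D. Construction of shattering networks

From here on, constants may also depend on $d$. For an integer $K\ge2$, let $\Xi_K=\{0,\frac1K,\dots,\frac{K-1}K\}^d$.

**Lemma V.3.** *Every $\sigma\in[-1,1]^{\Xi_K}$ is a finite sum*
$$\sigma(\xi)=\sum_kc_k\,\psi\big(\zeta_k\cdot(1,\xi)\big),$$
*where $c_k\ge0$, $\sum_kc_k\le C_dK^{1+d/2}$, $\zeta_k\in\mathbb R^{d+1}$, and $|\zeta_k|\le C_dK$.*

*Proof.* By the discrete Fourier transform, Parseval's identity, and the Cauchy–Schwarz inequality,
$$\sigma(\xi)=\sum_{j\in\{0,\dots,K-1\}^d}a_j\cos(2\pi j\cdot\xi+\alpha_j),\qquad\sum_j|a_j|\le K^{d/2}.$$
The function $B(z)=\psi(z+1)-\psi(z-1)$ is even and is $O(e^{-|z|})$. It is the convolution of the logistic density with $\chi_{[-1,1]}$, so $c_*=\int B(z)\cos z\,\mathrm dz=2\pi\sin(1)/\sinh\pi>0$. Hence
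$$\cos(z+\alpha)=c_*^{-1}\int_{\mathbb R}B(z-z')\cos(z'+\alpha)\,\mathrm dz'.$$
Insert this with $z=2\pi j\cdot\xi\in[0,2\pi dK]$, and restrict the integrals to $|z'|\le C_1K$. For large $C_1=C_1(d)$, the total error is at most $1/2$.

Let $\mathcal C\subset\mathbb R^{\Xi_K}$ be the convex hull of the functions $\psi(\zeta\cdot(1,\xi))$ with $|\zeta|\le(C_1+1+2\pi d)K$. It is compact and symmetric. The truncated sum belongs to $M\mathcal C$, where $M=4C_1K^{1+d/2}/c_*$. Repeating the approximation on the successive errors gives $\sigma\in2M\mathcal C$. $\square$

The next lemma lets the kernel read a constant and each input coordinate from one corner of $I$.

**Lemma V.4.** *Let $\tau\in(0,T)$ and $O=(0,\frac14)^N$. There are bounded measurable functions $e_0,\dots,e_d$ on $[\tau,T]\times I$, vanishing for $x\notin O$, with $\langle e_i(t),b_j(t)\rangle=\delta_{ij}$.*

*Proof.* Suppose that $\sum_jc_jb_j(t)=0$ on $O$. As $x\to0$, we have $b_0\to1$ and $b_j\to0$ for $j\ge1$, so $c_0=0$. Then the analytic function $P_t\sum_{j\ge1}c_j\chi_{I_j}$ vanishes on $O$, and hence on $I$. By injectivity, all $c_j$ vanish. Thus the Gram matrix of the $b_j(t)$ in $L_2(O)$ is invertible. It is continuous on $[\tau,T]$, so its inverse is bounded. We take the dual basis. $\square$

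Now fix $\tau\in(0,T)$, $\kappa>4$, a function $Q\in C_c^\infty(\mathbb R^N)$, and a bounded function $H$ that vanishes outside $\operatorname{supp}Q$ and satisfies $\langle H,Q\rangle=1$. Put
$$\Gamma=\kappa\,\|Q-\Delta Q\|_q\,\|H\|_q,\qquad C_Q=\sup_x\big(|Q|+|x\cdot\nabla Q|+|\Delta Q|\big).$$
Choose $\eta>0$ so small that $\eta C_Q<\frac12$ and $|\psi^{-1}(z)|\le\kappa|z|$ for $|z|\le\eta C_Q$.

**Lemma V.5.** *There are $C_0\ge1$ and $\rho_0\in(0,1]$, depending only on these choices and on $N,d,q,\nu,T$, with the following property. Suppose that $K\ge2$, $\ell>0$, and $0<r<\rho\le\rho_0$ satisfy*
$$C_0K^{3+d/2}\le e^\ell,\qquad\ell r^2+\rho^2\le\nu(T-\tau),\tag{V.4}$$
$$(\Gamma+C_0r^{N/p})^q\,\nu^{q-1}\ell\,r^\omega+C_0r^{N+2}+C_0\int_r^\rho R^{\omega-1}\,\mathrm dR\le n^q.\tag{V.5}$$
*Then $\mathscr F_q(n)$ shatters $\Xi_K$ with margin $\eta\nu^{-1}\|Q\|_2\,\rho^{2+N/2}$.*

*Proof.* We prescribe a function $V(t,x)$. Given $\sigma\in\{\pm1\}^{\Xi_K}$, we then construct kernels for which the solution $s$ of (IV.2) is arbitrarily close to $\sigma(\xi)V$.

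*Step 1: the trajectory.* Let $x_0$ be the center of $I$. Choose $\rho_0$ so that $x_0+R\operatorname{supp}Q\subset(\frac14,\frac34)^N$ for all $R\le\rho_0$. Set
$$t_0=T-\frac{\ell r^2+\rho^2}\nu\ge\tau,\qquad t_1=t_0+\frac{r^2}\nu,\qquad t_2=t_1+\frac{\ell r^2}\nu.$$
For $t<t_0$, let $V=0$ and $w_1=0$. For $t\ge t_0$, let
$$V(t,x)=\frac\eta\nu A(t)R(t)^2Q(X),\qquad X=\frac{x-x_0}{R(t)}.$$
Table I defines $A$ and $R$, and lists the resulting source $F=V_t-\nu\Delta V$.

TABLE I. THE THREE STAGES

| Stage | Time | $A(t)$ | $R(t)^2$ | $F$ |
|---|---|---|---|---|
| Writing | $[t_0,t_1]$ | $e^{-\ell}\nu(t-t_0)/r^2$ | $r^2$ | $\eta(e^{-\ell}Q-A\Delta Q)$ |
| Amplifying | $[t_1,t_2]$ | $e^{-\ell+\nu(t-t_1)/r^2}$ | $r^2$ | $\eta A(Q-\Delta Q)$ |
| Spreading | $[t_2,T]$ | $1$ | $r^2+\nu(t-t_2)$ | $\eta(Q-\frac12X\cdot\nabla Q-\Delta Q)$ |

The function $V$ is continuous, piecewise smooth, and compactly supported in $I$, so $V=GF$. Moreover, $R(T)=\rho$, $|F|\le\eta C_Q$, and $\langle e_j(t),V(t)\rangle=0$.

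*Step 2: amplifying and spreading.* For $t\ge t_1$, define
$$h_0(t,y)=\frac{\nu}{\eta AR^{N+2}}H\Big(\frac{y-x_0}R\Big),\qquad h=h_0-\sum_{j=0}^d\langle h_0,b_j\rangle e_j,$$
$$w_1(t,x,y)=\psi^{-1}(F(t,x))\,h(t,y).$$
Then $\langle h,b^\xi\rangle=0$ and $\langle h,V\rangle=1$. Since $\psi$ is odd and $\sigma(\xi)=\pm1$,
$$\psi\big(W(b^\xi+\sigma(\xi)V)\big)=\sigma(\xi)F\qquad(t\ge t_1).\tag{V.6}$$

The functions $b_j$ and $e_j$ are bounded, so
$$\|h\|_q\le\|h_0\|_q+C\|h_0\|_1\le\frac\nu{\eta A}R^{-2-N/p}\big(\|H\|_q+CR^{N/p}\big).$$
Hence $\|w_1(t)\|_q\le(\Gamma+Cr^{N/p})\nu r^{2\theta-2}$ in the amplifying stage, and $\|w_1(t)\|_q\le CR^{2\theta-2}$ in the spreading stage. We have $q(2\theta-2)=\omega-2$, and $\mathrm dt=2R\,\mathrm dR/\nu$ in the spreading stage. Thus these two stages contribute at most the first and third terms of (V.5) to $\|w_1\|_{L_q(\mathcal H_T)}^q$.

*Step 3: writing.* Take $c_k$ and $\zeta_k$ from Lemma V.3, and put $\bar c_k=c_1+\dots+c_k$, with $\bar c_0=0$. On $[t_0,t_1]$ we have $|F|\le e^{-\ell}$. By (V.4), $|F|\sum_kc_k\le1$ if $C_0\ge C_d$.

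For $J\in\mathbb N$, let $\chi_k^J$ be the indicator of the set of $(t,x)\in(t_0,t_1)\times I$ with
$$|F(t,x)|\,\bar c_{k-1}\le Jt-\lfloor Jt\rfloor<|F(t,x)|\,\bar c_k.$$
These sets are disjoint. Since $F$ is continuous in this stage, $\chi_k^J(\cdot,x)$ converges weakly to $c_k|F(\cdot,x)|$ for each $x$ as $J\to\infty$. For $t\in(t_0,t_1)$, define
$$w_1(t,x,y)=\operatorname{sgn}F(t,x)\sum_k\chi_k^J(t,x)\sum_{j=0}^d\zeta_{kj}\,e_j(t,y).$$
Then, weakly in $L_2((t_0,t_1)\times I)$,
$$\psi\big(W(b^\xi+\sigma(\xi)V)\big)=\operatorname{sgn}F\sum_k\chi_k^J\,\psi\big(\zeta_k\cdot(1,\xi)\big)\rightharpoonup\sigma(\xi)F.\tag{V.7}$$
As $J\to\infty$, the upper limit of the contribution of this stage to $\|w_1\|_{L_q(\mathcal H_T)}^q$ is at most
$$CK^q\sum_kc_k\int_{t_0}^{t_1}\|F(t)\|_1\,\mathrm dt\le CK^{3+d/2}e^{-\ell}r^{N+2}\le Cr^{N+2}.$$
We take $C_0$ larger than all the constants $C$ above. Then $\|w_1\|_{L_q(\mathcal H_T)}\le n$ for large $J$.

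*Step 4: passage to the limit.* By (V.6), (V.7), and the compactness of $G$,
$$G\psi\big(W(b^\xi+\sigma(\xi)V)\big)\to\sigma(\xi)V\quad\text{in }C([0,T];L_2(I)).\tag{V.8}$$
The kernels are bounded uniformly in $J$, and in particular belong to $L_2(\mathcal H_T)$. Comparing (IV.2) with (V.8) and applying Gronwall's inequality, we obtain $s\to\sigma(\xi)V$ in $C([0,T];L_2(I))$ for each $\xi\in\Xi_K$.

Take $w_0=V(T)/\|V(T)\|_2$, which does not depend on $\sigma$. The output tends to
$$\langle w_0,b^\xi(T)-1\rangle+\sigma(\xi)\|V(T)\|_2,$$
and $\|V(T)\|_2=\eta\nu^{-1}\|Q\|_2\,\rho^{2+N/2}$. $\square$

### E. Proof of Theorem V.1 (ii)

We first show that $\Gamma$ can be made smaller than any number exceeding $4\mu$. Given $\mu'>\mu$, take $g$ with $\|g\|_p=1$ and $\|g\|_{H^1}^2<\mu'$. Put $v=|g|^{p-2}g$, so that $\|v\|_q=1$, and let
$$Q_0=(1-\Delta)^{-1}v\in H^1(\mathbb R^N)\cap W^{2,q}(\mathbb R^N).$$
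Then
$$1=\langle v,g\rangle\le\|Q_0\|_{H^1}\|g\|_{H^1},\qquad\|Q_0\|_{H^1}^2=\langle v,Q_0\rangle\le\|Q_0\|_p.$$
Hence $\|Q_0-\Delta Q_0\|_q<\mu'\|Q_0\|_p$. Since $C_c^\infty$ is dense in $W^{2,q}$, which embeds in $L_p$, some $Q\in C_c^\infty$ satisfies the same inequality. With $H=|Q|^{p-2}Q/\|Q\|_p^p$, we get $\Gamma<\kappa\mu'$.

We may therefore fix $Q$, $H$, and $\kappa$ with $\Gamma(1-\alpha/2)^{1/a}<4\mu$. Set
$$\tau=\frac{\alpha T}4,\qquad\lambda=\Big(1-\frac\alpha2\Big)\frac{\Lambda_q(n)}T,\qquad r=\sqrt{\frac\nu\lambda},$$
$$\ell=(T-2\tau)\lambda,\qquad\rho=\min\{\rho_0,\sqrt{\nu\tau}\},\qquad K=\big\lfloor(e^\ell/C_0)^{2/(d+6)}\big\rfloor.$$
For large $n$, we have $r<\rho$ and $K\ge2$, and (V.4) holds. Moreover,
$$\nu^{q-1}\ell r^\omega=(T-2\tau)\big(\nu^\theta\lambda^{1/a}\big)^q\le\Big(\frac{(1-\alpha/2)^{1/a}}{4\mu}\Big)^qn^q.$$
Since $r\to0$ and $p<\infty$, the first term of (V.5) is eventually at most $(1-c)n^q$ for some $c>0$. The second term is bounded. Since $\omega\le0$, the third is at most $C_0r^\omega\log(1/r)=o(\ell r^\omega)=o(n^q)$.

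Thus Lemma V.5 applies for large $n$, with a margin independent of $n$. Finally,
$$\log K^d=\frac{2d}{d+6}\Big(1-\frac\alpha2\Big)^2\Lambda_q(n)-O(1),$$
and $(1-\alpha/2)^2>1-\alpha$. $\square$

### F. Proof of Theorem V.2

For (i), fix any nonzero $Q\in C_c^\infty$, and take $H=Q/\|Q\|_2^2$, $\kappa=5$, and $\tau=T/4$. Now $\omega>0$. Put $\rho=c_1\min\{1,n\}^{q/\omega}$, where $c_1$ is independent of $n$ and so small that
$$\rho\le\rho_0,\qquad\rho^2\le\nu T/2,\qquad C_0\rho^\omega/\omega\le n^q/2.$$
Given any $K$, choose $\ell$ with $e^\ell\ge C_0K^{3+d/2}$. Then (V.4) and (V.5) hold for all sufficiently small $r$. Lemma V.5 shows that $\Xi_K$ is shattered with margin $c\gamma_q(n)$, independently of $K$. The remaining assertions of (i) follow from Lemma V.1.

For (ii), we may assume $n\le1$, because the loss is bounded. Let $u$ and $u'$ be the solutions for the same kernel and two inputs with $|\xi-\xi'|_\infty\le\iota$. Put
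$$g=\big|\psi(W(u+1))-\psi(W(u'+1))\big|.$$
Then $0\le g\le1$ and $|u-u'|\le\iota+Gg$. Define $\rho\ge0$ by $\rho^{2+N/q}=\int_0^T\|g(t)\|_q\,\mathrm dt$. If $\rho=0$, then $|u-u'|\le\iota$, so suppose $\rho>0$. Hölder's inequality gives
$$\rho^{2+N/q}\le\frac n4\|u-u'\|_{L_p(I_T)}.\tag{V.9}$$

Split $Gg=U_1+U_2$, where $U_1$ contains the time lags below $\rho^2$. We have $U_1\le\rho^2$, and Young's convolution inequality gives $\|U_1\|_{L_q(I_T)}\le\rho^{2+(N+2)/q}$. By interpolation,
$$\|U_1\|_{L_p(I_T)}\le\rho^{2+(N+2)/p}.$$
Since $\theta>1/p$, (II.1) and Young's inequality give
$$\|U_2\|_{L_p(I_T)}\le C\rho^{2+N/q}\,\|t^{-\theta}\|_{L_p(\rho^2,\infty)}\le C\rho^{2+(N+2)/p}.$$
Inserting these estimates in (V.9), we obtain
$$\rho^{2+N/q}\le Cn\big(\iota+\rho^{2+(N+2)/p}\big).$$
As $N/q-(N+2)/p=\omega/q$, either $\rho^{\omega/q}\le2Cn$ or $\rho^{2+N/q}\le2Cn\iota$. We can therefore choose $\iota\in(0,\gamma_q(n)]$, independently of the kernel, so that $\rho\le Cn^{q/\omega}$ in both cases.

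At time $T$, we use (II.1) for $U_2$. For $U_1$, we use $\|g\|_2\le\|g\|_q^{q/2}$ and Hölder's inequality in time. This gives
$$\|Gg(T)\|_2\le C\rho^{2+N/q-\theta}+\big(\rho^{2+N/q}\big)^{q/2}\rho^{2-q}\le C\rho^{2+N/2}\le C\gamma_q(n).$$
Thus every $f\in\mathscr F_q(n)$ oscillates by at most $C\gamma_q(n)$ on each cube of side $\iota$ in $\mathcal X$. Partition $\mathcal X$ into finitely many cubes of side at most $\iota$, and round the values of $f$. This produces a finite set of functions $\mathcal X\to\mathcal Y$ that approximates $\mathscr F_q(n)$ uniformly within $C\gamma_q(n)$. Hoeffding's inequality for this finite set, together with the Lipschitz continuity of the loss, proves (ii). $\square$

### G. Proof of Theorem V.3

Now $P_t$ is the identity. For $q=2$, the argument of Section V-C applies with $\lambda(\beta)=\beta$, and larger $q$ follow by inclusion.

Let $q<2$, so that $\theta>0$. Fix $\xi_d=1$, and let the other coordinates range over the $(d-1)$-dimensional grid. The functions $t/2+\chi_{I_d},\chi_{I_1},\dots,\chi_{I_{d-1}}$ take the place of the $b_j$. For every $t\in[0,T]$, they are linearly independent on the complement of the ball of radius $1/(4d)$ about $x_0$. This provides dual functions as in Lemma V.4.

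We repeat the proof of Lemma V.5 with
$$V=\eta\,(t/T)^2\,Q\Big(\frac{x-x_0}R\Big),\qquad R=\rho\,(t/T)^{1/(2\theta)},\qquad F=V_t.$$
Here $\rho$ is so small that $V$ is supported in that ball, and $\eta$ is so small that $|F|\le t/(4T)$.

On $[t_1,T]$, use the kernel of Step 2, with $h_0$ normalized by $\langle h_0,V\rangle=1$. It satisfies
$$\|w_1(t)\|_q\le Ct^{-1}R^{2\theta}\le C\rho^{2\theta},$$
where $C$ is independent of $t_1$, $\rho$, and $K$. Fix $\rho$ so that this part contributes at most $n^q/2$.

On $(0,t_1)$, use the kernel of Step 3. For given $K$ and small $t_1$, we have $|F|\sum_kc_k\le1$, and this part also contributes at most $n^q/2$. The convergence (V.8) follows from the weak convergence in $t$ for each $x$, by dominated convergence and equicontinuity in $t$. Hence arbitrarily large grids are shattered with the fixed margin $\|V(T)\|_2$, and Lemma V.1 applies. $\square$

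## VI. Evaluation

We evaluate the formulas for the network of [4], that is, for $N=1$. For $q=2$, we have $\mu=1$. For $q=4/3$, the infimum defining $\mu$ is attained by $g=\operatorname{sech}x$ [18], which gives $\mu=4/\sqrt3$. Table II summarizes the results. Its last column is the growth of $\log m^{UC}$ in the sense of (V.1) as $d\to\infty$.

TABLE II. RESULTS FOR $N=1$

| Exponent | Uniform convergence | $2\Lambda_q(n)$ |
|---|---|---|
| $q=2$ | Yes | $n\sqrt T/2$ |
| $4/3<q<2$ | Yes | $2\,(n/4\mu)^{\frac{2q}{3q-2}}\,\nu^{-\frac{2-q}{3q-2}}\,T^{\frac{3q-4}{3q-2}}$ |
| $q=4/3$ | Yes | $\frac38(48\nu)^{-1/3}n^{4/3}$ |
| $1\le q<4/3$ | No; a gap of order $\min\{1,n\}^{\frac{5q}{8-6q}}$ remains | – |

At $q=2$, the rate does not depend on $\nu$, so the $L_2$ hierarchy of [4] does not detect the diffusion to leading order. At $q=4/3$, the rate does not depend on the depth $T$. For the value $\nu=0.01$ used in [4], it is approximately $0.479\,n^{4/3}$. An $L_1$ bound $n\le1$ leaves a worst-case gap of order $n^{5/2}$, however large the sample is.

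## VII. Conclusion

We have shown that an $L_q$ bound on the hidden kernel makes the PDE-based network learnable exactly when $q\ge(2N+2)/(N+2)$. Between this threshold and $q=2$, we found the exponential growth rate of the sample complexity for large input dimension. Below it, we found the order of the gap that remains.

For a fixed input dimension, (V.1) leaves the constant between $2d/(d+6)$ and $2$, and its exact value is open. Our upper bounds also require a bounded output weight, so they do not cover an unconstrained least squares output layer. Finally, all the norms considered here are equivalent on a fixed grid. It would be useful to determine how quickly the sample complexity of a discretized network diverges under grid refinement when $q<q_*$.
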